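# Cross-Validation at Every Iteration Can Make Regularized Fitted Q-iteration Inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract**— Regularized fitted Q-iteration solves one penalized regression problem per iteration, and it has been proposed to tune each of them by cross-validation. We show that this can destroy consistency. We study truncated smoothing splines on the circle, with $n$ fresh samples per iteration and one regularization coefficient shared by two actions. For every discount factor we construct an MDP whose exact value iterates are trigonometric polynomials of degree one, and whose optimal action is sampled with a small probability $p$. Neither the MDP nor $p$ depends on $n$. A suitable coefficient, held fixed across iterations, attains the regression rate. Yet any rule that keeps each regression error within a prescribed factor of the smallest available one has policy loss bounded away from zero, from iteration $O(\log n)$ through iteration $n$. This covers hold-out validation, $v$-fold cross-validation, and an oracle that knows the true errors. For such rules without refitting, and under optimal early stopping, we also determine the worst-case rate exponent of the value error up to a constant factor as $p\to0$. Over MDPs with smooth exact iterates and uniform invariant distribution, it is of order $\log(1/\gamma)/\log(1/p)$.

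## I. INTRODUCTION

In regression, a regularization coefficient chosen on held-out data performs almost as well as the best one [2]. Farahmand, Ghavamzadeh, Szepesvári and Mannor [1] introduced regularized fitted Q-iteration to carry this advantage over to planning. Their Theorem 1 bounds the policy loss in terms of the largest regression error of the run, and their Corollary 3 gives a rate for a coefficient that is the same in all iterations. To make the procedure adaptive, they suggest choosing the smoothness order and the coefficient by validation in each iteration [1, Sections III and IV].

We show that the guarantee does not extend to this procedure. Making each regression error as small as possible can make the largest error of the run a constant, even when a fixed coefficient keeps every error polynomially small.

The reason is that the estimation noise of one iterate is part of the *regression function* of the next. Suppose that the optimal action is rarely sampled. Its estimate is noisy, and the Bellman operator copies this noise into the target of a frequently sampled action, where there are enough data to learn it. If the dynamics are expanding, the copy oscillates faster than the original. Validation correctly lowers the coefficient to fit it, which makes the next estimate for the rare action noisier still. The bandwidth shrinks geometrically until the noise is of constant size.

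The known instabilities of fitted value iteration concern a fixed approximation architecture [3], [4], [5]. In our example every fixed candidate is stable, and for first-order splines every candidate is an averager in the sense of [4]. That Bellman updates can increase roughness geometrically is also known [6], [7], but our exact iterates have bounded roughness.

Work on model selection in reinforcement learning mostly chooses among completed runs or model classes [8]–[12]. In [9] and [11] it is explained that regression losses of different runs cannot be compared, because their targets have different variances. That objection does not apply within one iteration, where all candidates share a target, and our lower bound holds even when the errors are known exactly. The closest statistical idea is that cross-validation undersmooths when it mistakes correlated noise for signal [13]. Here the samples are independent, and the algorithm produces the correlated component itself. We know of no earlier result showing that per-iteration tuning is inconsistent on a problem that a fixed coefficient solves.

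## II. BACKGROUND AND NOTATION

The state space is $\mathcal X=\mathbb R/\mathbb Z$. We write $\|f\|$ for the Lebesgue $L^2$-norm and $\bar f=\int f$. The periodic Sobolev space of integer order $m\ge1$ is $\mathcal H^m$, and $|f|_m=\|f^{(m)}\|$. The modulus of continuity
$$\omega(f,t)=\sup_{|z|\le t}\|f(\cdot+z)-f\|$$
is a seminorm in $f$ and is at most $2\|f\|$. We put $\delta_n=(\log n)/\sqrt n$.

An MDP has discount factor $\gamma\in(0,1)$, mean reward $r$, and Bellman optimality operator
$$(TQ)(x,a)=r(x,a)+\gamma\int\max_{a'}Q(y,a')\,P(dy|x,a).$$
The value of a policy $\pi$ is $V^\pi$, and the optimal value is $V^*$. Let $L=1/(1-\gamma)$, $Q_0=0$, and $\mathrm{Pen}_m(Q)=\sum_a|Q(\cdot,a)|_m^2$.

**Assumption A1** The actions are $0$ and $1$, and the random rewards lie in $[-1,1]$. Under the sampling distribution $\nu$, the state is uniform and the action is independent of it, with probabilities $p_0=p\in(0,1/2]$ and $p_1=1-p$.

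Thus $\|Q\|_\nu^2=\sum_ap_a\|Q(\cdot,a)\|^2$.

**Assumption A2** (with parameters $m,B$) The uniform distribution is invariant under each action, and $\mathrm{Pen}_m(T^kQ_0)\le B$ for all $k$.

The number $B$ plays the same role as in [1, Corollary 3].

## III. ALGORITHM

Fix a finite set $\mathcal M$ of orders, with smallest element $m_-$ and largest element $m_+$. A *candidate* is a pair $\theta=(m,\lambda)$ with $m\in\mathcal M$ and
$$\lambda\in\{2^{-j}:0\le j\le j_n\},\qquad 2m_+\log_2n\le j_n\le n.$$
Its *nominal bandwidth* is $\eta=\lambda^{1/(2m)}$. For each order, these bandwidths run from $1$ to $1/n$ or below, with consecutive ratios at most $2$.

Iteration $k$ draws $n$ fresh independent transitions $(X_i,a_i,R_i,X_i')$ with $(X_i,a_i)\sim\nu$. It forms the responses $Y_i=R_i+\gamma V_k(X_i')$, where $V_k=\max_aQ_k(\cdot,a)$. For $S\subset[n]=\{1,\dots,n\}$, let $Q^{\theta,S}$ be the minimizer of
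$$\frac1{|S|}\sum_{i\in S}\big(Y_i-Q(X_i,a_i)\big)^2+\lambda\,\mathrm{Pen}_m(Q),\tag{1}$$
truncated to $[-L,L]$. An action with no samples is assigned the zero function. This is the smoothing-spline form of Eq. (1) of [1]. The truncation enforces the boundedness assumed there and gives $|Y_i|\le L$.

```
TunedFittedQ(n, K)
  Q_0 ← 0
  for k = 0 to K−1 do
    draw n fresh transitions and form the responses
    choose a candidate θ_k
    Q_{k+1} ← truncated solution of (1) with θ_k and S = [n]
  end for
  return Q_K and a policy π_K greedy w.r.t. Q_K
```
Fig. 1. Fitted Q-iteration with per-iteration tuning.

To describe tuning rules, fix index sets $S_1,\dots,S_v\subset[n]$ of size at least $n/3$, where $v\le n$, and put
$$\mathcal E_k(\theta)^2=\frac1v\sum_{j=1}^v\|Q^{\theta,S_j}-TQ_k\|_\nu^2 .$$
A rule is **$A$-accurate** if, given the past, with probability at least $1-n^{-2}$,
$$\mathcal E_k(\theta_k)\le A\Big(\min_\theta\mathcal E_k(\theta)+\delta_n\Big).\tag{2}$$
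It is **direct** if $v=1$ and $S_1=[n]$, so that there is no refitting.

The oracle that minimizes $\|Q_{k+1}-TQ_k\|_\nu$ is direct and $1$-accurate. Validation is accurate by a standard argument (cf. [2, Ch. 7]). For a fixed $Q$ bounded by $L$, the excess loss $(Y-Q)^2-(Y-TQ_k)^2$ has mean $e^2=\|Q-TQ_k\|_\nu^2$, absolute value at most $4L^2$, and second moment at most $16L^2e^2$. By Bernstein's inequality, its average over $n'$ validation samples is within $e^2/2+O(L^2\log^2n/n')$ of $e^2$, except with probability $2e^{-\log^2n}$.

A union bound over candidates and folds now gives (2) for large $n$. This applies to validation on $n$ additional samples, which is direct. It also applies, with refitting, to an equal hold-out split and to $v$-fold cross-validation with fixed $v$. The factor $A$ depends only on $\gamma$ and $v$, and in particular not on $p$.

## IV. ERROR PROPAGATION

Our main result compares fixed and tuned coefficients on the same MDP. It is proved in Section VI.

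*Theorem 1 (Inconsistency):* Fix $\gamma\in(0,1)$, $\mathcal M$ and $A\ge1$. There are $c_1,C_1,p^*>0$, depending only on these, such that the following holds for every $p\le p^*$. The number
$$\beta=C_1p^{\,1-1/(2m_-)}$$
is less than $1$. There is an MDP, independent of $n$, that satisfies A1 and satisfies A2 for every $m$ with $B=(2\pi)^{2m}$. On this MDP, for all sufficiently large $n$, each of the following statements holds with probability at least $1-2/n$.

(a) If one fixed candidate $(m,\lambda)$ is used throughout, then for all $1\le K\le n$,
$$\|V_K-V^*\|+\|V^*-V^{\pi_K}\|\le C_1\Big(\gamma^K+\lambda+\frac1{\sqrt{pn\lambda^{1/(2m)}}}+\frac{\delta_n}{\sqrt p}\Big).$$

(b) If any $A$-accurate rule is used, then with $K_0=1+\lceil\log n/\log(1/\beta)\rceil$,
$$\int(V^*-V^{\pi_K})\ge c_1\qquad\text{for all }K_0\le K\le n.$$

(c) If any $A$-accurate rule is used, then
$$\min_{0\le K\le n}\|V_K-V^*\|\ge c_1\,n^{-\log(1/\gamma)/\log(1/\beta)}.$$

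With $K$ a large multiple of $\log n$, part (a) gives the regression rate $n^{-m/(2m+1)}$ for $\lambda\asymp n^{-2m/(2m+1)}$. It gives the faster rate $n^{-2m/(4m+1)}$ for $\lambda\asymp n^{-2m/(4m+1)}$. Part (b) says that the tuned algorithm is inconsistent at the same $K$. Part (c) limits what any stopping rule, even a data-dependent one, can recover for the value error.

The next theorem shows that the exponent in (c) has the right order. It is proved in Section V.

*Theorem 2 (Early stopping):* Assume A1, and assume A2 for some $m\in\mathcal M$. There is $C_2>1$, depending only on $\gamma,\mathcal M,A$, with the following property. For all sufficiently large $n$ there is a $K=O(\log n)$, not depending on the MDP, at which every direct $A$-accurate rule satisfies
$$\|V_K-V^*\|\le C_2(1+\sqrt B)\;n^{-\frac{2m}{2m+1}\cdot\frac{\log(1/\gamma)}{\log(C_2/p)}}$$
with probability at least $1-2/n$.

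Combining Theorem 2 with Theorem 1(c) gives the following.

*Corollary 3 (Rate exponent):* Let $\mathcal M=\{m\}$ and $B\ge(2\pi)^{2m}$. Fix a direct rule that is $A$-accurate, for large $n$, on every MDP satisfying A1 and A2. Let $e(p)$ be the supremum of all $e$ such that some choice of $K_n\le n$ gives $\|V_{K_n}-V^*\|=O_P(n^{-e})$ on each of these MDPs. Then, as $p\to0$,
$$\Big(\frac{2m}{2m+1}-o(1)\Big)\frac{\log(1/\gamma)}{\log(1/p)}\le e(p)\le\Big(\frac{2m}{2m-1}+o(1)\Big)\frac{\log(1/\gamma)}{\log(1/p)}.$$

In the bounds of [1], the coverage of the sampling distribution affects only the constants. Under per-iteration tuning it enters the exponent.

## V. $L^2$-BOUNDS FOR SMOOTHING-SPLINE REGRESSION

The tuned algorithm drives the bandwidth down to the spacing of the data. We therefore need bounds that remain valid there, without logarithmic losses.

Let $(X_i,Y_i)$, $i\le N$, be i.i.d., with $X_i$ uniform and $|Y_i|\le L$. Put $g(x)=\mathbb E[Y|X=x]$ and $\zeta_i=Y_i-g(X_i)$. For a bandwidth $h>0$, define
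$$\langle u,\varphi\rangle_N=\frac1N\sum_iu(X_i)\varphi(X_i),\qquad\langle u,\varphi\rangle_h=\langle u,\varphi\rangle_N+h^{2m}\int u^{(m)}\varphi^{(m)},$$
with associated norms $\|\cdot\|_N$ and $\|\cdot\|_h$. An additional subscript $I$ restricts the sum or integral to an arc $I$.

The minimizer $\hat f$ of $\|Y-f\|_N^2+h^{2m}|f|_m^2$ is characterized by
$$\langle\hat f,\varphi\rangle_h=\langle Y,\varphi\rangle_N\qquad(\varphi\in\mathcal H^m).\tag{3}$$
Hence $\hat f$ is a polynomial of degree less than $2m$ between consecutive sample points. Also $\hat f=\sum_iY_iw_i$, where the functions $w_i$ depend only on the design and satisfy $\sum_iw_i=1$.

Let $F$ be $\hat f$ truncated to $[-L,L]$, and set
$$\ell=\min\{1,\max\{h,1/N\}\},\qquad s=(N\ell)^{-1/2},\qquad\sigma=s+\delta_N.$$
In this section $c,C>0$ depend only on $m$ and $L$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$, uniformly over all bandwidths and distributions allowed by the hypotheses.

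### A. The design

Let $\Lambda\ge1000$ be a large constant depending on $m$. Divide the circle into $J=\lceil1/(\Lambda\ell)\rceil$ equal *blocks* $I_j$. Let $N_j$ be the number of sample points in $I_j$, and let $\mu=N/J$. For large $N$,
$$\ell\le1/J\le\Lambda\ell,\qquad s^{-2}\le\mu\le\Lambda s^{-2},\qquad\mu\ge\Lambda/2.$$

A block is *good* if each of its $2m$ equal subarcs contains between $\mu/(4m)$ and $\mu/m$ sample points. Otherwise it is *bad*. On a good block $I$, for $0\le i<m$,
$$\sup_I|u^{(i)}|^2\le CJ^{2i+1}\big(\|u\|_{N,I}^2+J^{-2m}|u|_{m,I}^2\big).\tag{4}$$
To see this, choose in every second subarc the sample point where $|u|$ is smallest. At these $m$ points, $u^2\le4mJ\|u\|_{N,I}^2$. After rescaling $I$ to unit length, the points are $1/(2m)$-separated. Taylor's formula, followed by Lagrange interpolation of the Taylor polynomial at these points, gives (4).

Next, w.o.p.,
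$$\sum_{I_j\text{ bad}}(1+N_j)\le J/\mu.\tag{5}$$
Indeed, Chernoff's bound shows that a block is bad with probability at most $4me^{-\mu/(16m)}$. If $\mu\ge\log^2N$, there are w.o.p. no bad blocks. Otherwise, Cauchy–Schwarz bounds the expectation of the sum by $J(2+\mu)(4me^{-\mu/(16m)})^{1/2}$. This is at most $J/(2\mu)$ when $\Lambda$ is large. Moving one sample point changes the sum by at most $C\mu$, because a good block holds at most $2\mu$ points. McDiarmid's inequality therefore gives (5) except with probability $\exp(-cN/\mu^6)$.

### B. Upper bounds

*Lemma 4:* Write $g=\psi+G$, where $\psi(x)=\alpha+\alpha'\cos2\pi x$ and $|\psi|\le L-1/2$. Put
$$\psi_h(x)=\alpha+\frac{\alpha'\cos2\pi x}{1+(2\pi h)^{2m}}.$$
Fix $\tilde G\in\mathcal H^m$ with $|\tilde G|\le2L$. Then, w.o.p.:

(a) $\|F-\psi_h\|\le C(\sigma+\|G\|)$.

(b) $\omega(F-\psi_h,t)\le C(t/\ell)^{1/2}(\sigma+\|G\|)$ for all $t>0$.

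(c) $\|F-g\|\le C\big(\sigma+\|\psi-\psi_h\|+\|G-\tilde G\|+h^m|\tilde G|_m\big)$.

For a suitable $\tilde G$, the last two terms in (c) sum to at most $C\omega(G,h)$.

*Proof:* For the final assertion, convolve $G$ with a fixed smooth probability density rescaled to $[-h,h]$, and use that its $m$th derivative integrates to zero.

Between consecutive sample points, $F$ has total variation at most $C$. If $h<1/N$, then $s=1$, so (a) and (c) follow from boundedness. The total variation of $F-\psi_h$ is at most $CN$, which gives (b). Assume from now on that $h\ge1/N$.

Let $u=\hat f-\psi_h-\tilde G$. Since $h^{2m}\int\psi_h^{(m)}\varphi^{(m)}=\int(\psi-\psi_h)\varphi$, equation (3) gives
$$\begin{aligned}\langle u,\varphi\rangle_h={}&\langle\zeta,\varphi\rangle_N+\langle G-\tilde G,\varphi\rangle_N-h^{2m}\int\tilde G^{(m)}\varphi^{(m)}\\&+\Big[\langle\psi-\psi_h,\varphi\rangle_N-\int(\psi-\psi_h)\varphi\Big].\end{aligned}$$
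We bound the four terms over $\|\varphi\|_h\le1$.

The squared supremum of the first term is $\zeta^\top\mathbf H\zeta/N$, where $\mathbf H=(w_j(X_i))_{ij}$. The eigenvalues of $\mathbf H$ are the min–max values of $\|\varphi\|_N^2/\|\varphi\|_h^2$, so they lie in $[0,1]$.

For $1\le i\le N$, cut the circle into at most $2i$ arcs, each of length at most $1/i$ and containing at most $2N/i$ sample points. If $\varphi,\dots,\varphi^{(m-1)}$ vanish at the cuts, Taylor's formula gives $\|\varphi\|_N^2\le2i^{-2m}|\varphi|_m^2$. Thus the $(2mi+1)$st largest eigenvalue is at most $2(hi)^{-2m}$. Summing gives $\operatorname{tr}\mathbf H\le C/\ell$.

For independent centered variables with ranges of length at most $2L$, and for $0\preceq\mathbf H\preceq I$, the inequality of [17] implies
$$\mathbb P\big(\zeta^\top\mathbf H\zeta>L^2(2\operatorname{tr}\mathbf H+3z)\big)\le e^{-z}.$$
Apply it conditionally on the design, with $z=\log^2N$. The first term is then at most $C\sigma$ w.o.p.

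By Bernstein's inequality, the second term is w.o.p. at most $C(\|G-\tilde G\|+\delta_N)$. The third is at most $h^m|\tilde G|_m$.

By the Dvoretzky–Kiefer–Wolfowitz inequality and integration by parts, the fourth term is w.o.p. at most $\delta_N$ times the total variation of $(\psi-\psi_h)\varphi$. We have $\|\varphi'\|\le|\varphi|_m$ and $\sup|\varphi|\le\|\varphi\|_N+\|\varphi'\|$. The variation is therefore at most $C\min\{1,h^{2m}\}(1+h^{-m})\le C$.

Together with (4), these bounds yield
$$\int_{\rm good}(u^2+\ell^2u'^2)\le C\|u\|_h^2\le C\big(\sigma+\|G-\tilde G\|+h^m|\tilde G|_m\big)^2.$$
For $m=1$, the derivative term is bounded directly by the penalty. By (5), the bad blocks have total length at most $s^2$. Truncation does not increase the pointwise distance to $g$ or to $\psi_h$. This proves (c), and taking $\tilde G=0$ proves (a).

For (b), take $\tilde G=0$ and $U=F-\psi_h$. Where truncation is active we have $|u|\ge1/2$, so $|U'|\le|u'|+C|u|$ almost everywhere. By (5), $\int_{\rm bad}|U'|\le Cs^2/\ell$. Split each increment of $U$ into its good and bad parts and use $|U|\le2L$ to obtain
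$$\omega(U,t)^2\le2t^2\int_{\rm good}U'^2+8Lt\int_{\rm bad}|U'|.$$
This gives (b) for $t\le\ell$. For $t>\ell$, it follows from (a). ∎

### C. A lower bound

The next lemma shows that the fitted noise crosses its mean level on the scale $\ell$. Both signs are needed, because the Bellman maximum can erase downward excursions. The proof uses exponential decay of the spline weights, a phenomenon known from [14], [15], [16]. We derive the form we need by the classical hole-filling argument.

*Lemma 5:* There are $c_0,\kappa>0$, depending only on $m$ and $L$, with the following property. Suppose that $g=\alpha+G$ for a constant $|\alpha|\le L-1/2$, and that
$$\operatorname{Var}(Y|X)\ge1/4,\qquad h\le\log^{-3}N,\qquad\|G\|\le c_0s.$$
Then, w.o.p., there is $0<t\le C\ell$ such that the set
$$\{x:F(x)\ge\alpha+\kappa s,\ \ F(x+t)\le\alpha-\kappa s\}$$
has measure at least $\kappa$.

*Proof: Regular blocks.* Let $z_j$ be the smallest distance from a sample point in $I_j$ to another sample point. If $h<1/N$ and $N_j>0$, put $\Gamma_j=\log_+(1/(Nz_j))$. Otherwise put $\Gamma_j=0$.

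The circular spacings are distributed as $\xi_i/\sum_l\xi_l$, with independent standard exponential $\xi_i$. W.o.p., $\sum_l\xi_l\le2N$ and $\sum_i\log_+^2(2/\xi_i)\le CN$, because the summands are i.i.d. with finite moments of every order. Since $J\ge N/\Lambda$ when $h<1/N$, we get $\sum_j\Gamma_j^2\le CJ$ in both cases.

Call a block *regular* if, in every cyclic window of blocks centered at it,

- the fraction of bad blocks is at most $1/8$, and
- the average of $N_j/\mu+\Gamma_j^2$ is at most a large constant.

The weak maximal inequality on the cycle says that a nonnegative sequence with sum $\Sigma$ has a centered average above $z$ at no more than $3\Sigma/z$ positions. By (5), there are at most $J/500$ bad blocks. Hence the union $\mathcal R$ of the regular blocks has measure at least $0.9$.

A regular block $I_{j_0}$ is good. If $d=d(j,j_0)$ denotes cyclic distance, then
$$N_j\le C\mu(1+d),\qquad\Gamma_j\le C\sqrt{1+d}.$$

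*Decay of the weights.* We claim that for $x\in I_{j_0}\subset\mathcal R$,
$$\Omega_j(x):=\Big(\sum_{X_i\in I_j}w_i(x)^2\Big)^{1/2}\le C\mu^{-1/2}e^{-cd}.\tag{6}$$
Let $y$ be a Euclidean unit vector supported on the sample points in $I_j$, and let $f=\sum_iy_iw_i$. Put $M=\|y-f\|_N^2+h^{2m}|f|_m^2$. Comparing $f$ with zero, and with a sum of disjoint interpolating bumps of width $z_j$, gives
$$M\le\min\{1/N,\ Ch^{2m}z_j^{1-2m}\}.$$
Use the first bound if $h\ge1/N$ and the second otherwise. In both cases,
$$J(Jh)^{-2m}M\le C\mu^{-1}e^{2m\Gamma_j}.$$
If $d=0$, (6) follows from this, (4), and $\|f\|_N^2\le1/N$.

Let $d\ge1$. For $0\le\rho<d$, let $E_\rho$ be the contribution to $\|f\|_h^2$ of the blocks within distance $\rho$ of $j_0$. Since $y$ vanishes there, $E_{d-1}\le M$.

Suppose that $1\le\rho<d$ and both blocks $j_0\pm\rho$ are good. Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on the window of radius $\rho-1$, vanishes outside the window of radius $\rho$, and satisfies $|\chi^{(i)}|\le CJ^i$. By (3), $\langle f,\chi f\rangle_h=0$. On the two end blocks the data terms are nonnegative. Leibniz's rule, (4), and $Jh\le1$ bound the penalty terms there by $C(E_\rho-E_{\rho-1})$ in absolute value. Hence
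$$E_{\rho-1}\le C(E_\rho-E_{\rho-1}),\qquad\text{that is,}\qquad E_{\rho-1}\le\tfrac{C}{C+1}E_\rho.$$
By regularity, this applies to at least $d/2-1$ values of $\rho$. So $E_0\le Ce^{-cd}M$, and (4) gives
$$f(x)^2\le CJ(Jh)^{-2m}E_0\le C\mu^{-1}e^{-cd+C\sqrt{1+d}}.$$
Maximizing over $y$ and adjusting the constants proves (6).

*Noise at two points.* Condition on the design, and let $Z(x)=\sum_iw_i(x)\zeta_i$. For $x\in\mathcal R$,
$$1=\sum_iw_i(x)\le\sum_j\sqrt{N_j}\,\Omega_j(x).$$
By (6), the blocks beyond some constant distance $d_0$ contribute at most $1/2$ to the last sum. Cauchy–Schwarz then gives $\sum_{d\le d_0}\Omega_j(x)^2\ge cs^2$.

For $d_1\ge d_0$, let $Z'(x)$ be the part of $Z(x)$ coming from blocks within distance $d_1$. It is centered, and it satisfies $\mathbb EZ'^2\ge cs^2$ and $\mathbb EZ'^4\le C(\mathbb EZ'^2)^2$. Hölder's inequality gives $\mathbb EZ'_+=\mathbb EZ'_-\ge c(\mathbb EZ'^2)^{1/2}$. By Paley–Zygmund, there is $\kappa_1\in(0,1)$, independent of $d_1$, such that
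$$\mathbb P\big(\pm Z'(x)\ge4\kappa_1s\big)\ge\kappa_1$$
for each sign. By (6) and Chebyshev's inequality, we can fix a constant $d_1$ for which $\mathbb P(|Z(x)-Z'(x)|>\kappa_1s)\le\kappa_1^2/4$.

Let $t=(2d_1+1)/J$. For large $N$, the variables $Z'(x)$ and $Z'(x+t)$ use disjoint blocks and so are independent. For $x\in\mathcal R\cap(\mathcal R-t)$, it follows that
$$\mathbb P\big(Z(x)\ge3\kappa_1s,\ Z(x+t)\le-3\kappa_1s\big)\ge\kappa_1^2/2.$$

*Concentration.* Let $\phi$ be $0$ below $2\kappa_1s$, $1$ above $3\kappa_1s$, and linear in between. Put
$$\Phi=\int_{\mathcal R\cap(\mathcal R-t)}\phi(Z(x))\,\phi(-Z(x+t))\,dx.$$
Then $\mathbb E\Phi\ge2\kappa_1^2/5$. Changing $\zeta_i$ changes $\Phi$ by at most $Cs^{-1}\int_{\mathcal R}|w_i|$. By Minkowski's inequality and (6), the squares of these bounds sum to at most
$$Cs^{-2}\sum_j\Big(\int_{\mathcal R}\Omega_j\Big)^2\le C/J\le C\log^{-3}N.$$
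McDiarmid's inequality gives $\Phi\ge\kappa_1^2/5$ w.o.p.

Finally, $\hat f=\alpha+Z+\sum_iG(X_i)w_i$. By (6), Cauchy–Schwarz and Bernstein's inequality, w.o.p.
$$\int_{\mathcal R}\Big(\sum_iG(X_i)w_i\Big)^2\le C\|G\|_N^2\le C(c_0^2s^2+\delta_N^2),$$
and $\delta_N=o(s)$. For small $c_0$, the function $|\sum_iG(X_i)w_i|$ therefore exceeds $\kappa_1s$ only on a subset of $\mathcal R$ of measure at most $\kappa_1^2/20$. Removing this set and its translate proves the assertion for $\hat f$, with $\kappa=\kappa_1^2/10$. Truncation preserves it, because $|\alpha|+\kappa s\le L$. ∎

### D. Application to the iterates

From here on, $c,C>0$ may depend on $\gamma,\mathcal M,A$, but on nothing else.

In iteration $k$, condition on the past and on the sampled actions. W.o.p., each $S\in\{S_1,\dots,S_v,[n]\}$ contains $n_a\in[p_a|S|/2,\,2p_a|S|]$ samples of action $a$. Problem (1) splits into two regressions of the above form, with bandwidths $h_a=(\lambda|S|/n_a)^{1/(2m)}$. Writing $\sigma_a$ for the corresponding value of $\sigma$, we have
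$$\eta\le h_1\le2\eta,\qquad\tfrac12\le\frac{h_0}{p^{-1/(2m)}\eta}\le2,\qquad\sqrt{p_a}\,\sigma_a\le C\big((n\eta)^{-1/2}+\delta_n\big).\tag{7}$$

There are only polynomially many candidates, index sets and iterations $k<n$. For large $n$, we may therefore work on an event of probability at least $1-2/n$ on which all of the following hold:

- the bounds (7);
- the inequality (2) in every iteration, if an accurate rule is used;
- Lemmas 4 and 5, for the decompositions used below, for every candidate and index set that meet their hypotheses.

In particular, the lemmas apply to the selected candidate, however it depends on the data.

*Proof of Theorem 2:* Let $e_k=\|V_k-\max_a(T^kQ_0)(\cdot,a)\|$ and $\epsilon=n^{-m/(2m+1)}$. Invariance and Jensen's inequality give $\|TQ_k-T^{k+1}Q_0\|_\nu\le e_k$.

Take a candidate of order $m$ with $\eta\asymp n^{-1/(2m+1)}$. Apply Lemma 4(c) with $\psi=0$ and $\tilde G=(T^{k+1}Q_0)(\cdot,a)$. Since $\sqrt{p_a}\,h_a^m\le C\eta^m$, this candidate has error at most $C(e_k+(1+\sqrt B)\epsilon)$. By (2) and directness,
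$$e_{k+1}\le p^{-1/2}\|Q_{k+1}-T^{k+1}Q_0\|_\nu\le Cp^{-1/2}\big(e_k+(1+\sqrt B)\epsilon\big).$$
As $e_0=0$, for large enough $C_2$ we obtain
$$\|V_K-V^*\|\le\gamma^K\Big(L+(1+\sqrt B)(C_2/p)^{K/2}\epsilon\Big).$$
Choose $K=\lfloor2\log(1/\epsilon)/\log(C_2/p)\rfloor$. ∎

## VI. EXPANDING-MAP PROBLEM

We now prove Theorem 1. We choose $q\in(0,1/2]$ sufficiently small in terms of $\gamma,\mathcal M,A$. We then take $p$ sufficiently small in terms of $q$, and finally $n$ sufficiently large. The generic constants $c,C$ do not depend on $q$, $p$ or $n$.

### A. The MDP

Put $\Delta=q^2$ and $b=\lfloor q^6/p\rfloor$. Under either action, the next state is $bx \bmod 1$ with probability $q$, and is uniform otherwise. The reward is $r(x,a)\pm\frac12$, with an independent fair sign, where
$$r(x,0)=2\Delta,\qquad r(x,1)=\Delta\cos2\pi x.$$

Action $0$ is optimal everywhere, with a gap between $\Delta$ and $3\Delta$, and $V^*\equiv2\Delta L$. For $k\ge1$, the exact iterate $T^kQ_0$ equals $r$ plus a constant. Thus A1 and A2 hold. From a uniform initial state, the state–action distribution under any policy and at any time has density at most $1/p$ with respect to $\nu$.

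For the fitted iterates,
$$TQ_k(x,a)=r(x,a)+\gamma\bar V_k+G_k(x),\qquad G_k(x)=\gamma q\big(V_k(bx)-\bar V_k\big).$$
Multiplication by $b$ preserves Lebesgue measure, so
$$\|G_k\|=\gamma q\|V_k-\bar V_k\|,\qquad\omega(G_k,t)=\gamma q\,\omega(V_k,bt).\tag{8}$$
We apply Lemma 4 with $\psi=r(\cdot,a)+\gamma\bar V_k$ and $G=G_k$. This is allowed because $|\psi|\le2\Delta+\gamma L\le L-1/2$. The reward noise supplies the variance condition of Lemma 5.

### B. A fixed coefficient

*Proof of Theorem 1(a):* Let $\epsilon=\lambda+(pn\eta)^{-1/2}+\delta_n/\sqrt p$. By Lemma 4(a), (7) and (8),
$$Q_{k+1}(\cdot,a)=r(\cdot,a)+\gamma\bar V_k+u_a,\qquad\|u_a\|\le Cq\|V_k-\bar V_k\|+C\epsilon.$$
Moreover, $|V_{k+1}-2\Delta-\gamma\bar V_k|\le|u_0|+|u_1|$. For small $q$, this gives
$$\|V_{k+1}-\bar V_{k+1}\|\le\tfrac12\|V_k-\bar V_k\|+C\epsilon.$$
Hence $\|u_a\|\le C\epsilon$ in every iteration. It follows that $\|V_{k+1}-V^*\|\le\gamma\|V_k-V^*\|+C\epsilon$, which proves the bound on the value error.

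Wherever the greedy policy takes action $1$, its one-step loss $r(x,0)-r(x,1)$ is at most $|u_0|+|u_1|$. The transition operator does not depend on the action and is a contraction in $L^2$. The policy loss therefore has norm at most $L(\|u_0\|+\|u_1\|)\le C\epsilon$. ∎

### C. Tuned coefficients

*Proof of Theorem 1(b) and (c):* Apply Lemma 4(c), with $\tilde G=0$ for action $0$. By (7), every candidate satisfies
$$\mathcal E_k(\theta)\le C\Big(\omega(G_k,2\eta)+\sqrt p\,\|G_k\|+\eta^{2m}+(n\eta)^{-1/2}+\delta_n\Big).\tag{9}$$

From now on, $m$ and $\eta$ refer to the candidate $\theta_k$ selected in the iteration under discussion, and $\mathcal E_k=\mathcal E_k(\theta_k)$. Define
$$\ell_{k+1}=\max\{p^{-1/(2m)}\eta,\ 1/(pn)\},\qquad s_{k+1}=(pn\ell_{k+1})^{-1/2}\le1,$$
$$D_{k+1}=Q_{k+1}(\cdot,1)-r(\cdot,1)-\gamma\bar V_k.$$
When $\ell_{k+1}\le1/2$, the first two quantities agree up to absolute factors with $\ell$ and $s$ for the regression that produces $Q_{k+1}(\cdot,0)$.

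There is an index set $S_j$ on which the selected fit $F$ for action $1$ has error $\varepsilon=F-TQ_k(\cdot,1)$ with $\|\varepsilon\|\le\sqrt2\,\mathcal E_k$. For this fit,
$$\varepsilon=(F-\psi_h)-(\psi-\psi_h)-G_k.\tag{10}$$
For action $1$ and every index set, $\|\psi-\psi_h\|$ lies between $c\Delta\eta^{2m}$ and $C\Delta\eta^{2m}$. Apply Lemma 4(a), first in (10) and then to the full sample. This gives
$$\Delta\eta^{2m}+\|D_{k+1}\|\le C\big(\mathcal E_k+\|G_k\|+\delta_n+(n\eta)^{-1/2}\big).\tag{11}$$

Let $\tau=n^{-1/(4m_++1)}$, so that $\tau^{2m_+}=(n\tau)^{-1/2}\ge\delta_n$. We prove by induction that, for $1\le k\le n$,
$$\ell_k\le\frac{\tau}{q^2\sqrt p},\qquad\|G_{k-1}\|\le\sqrt q\,s_k,\qquad\|D_k\|\le\sqrt q\,s_k.\tag{12}$$

*Step 1: A sufficient condition.* We show that the last two bounds in (12) hold at $k+1$ whenever
$$\mathcal E_k+\|G_k\|+\delta_n\le q^{7/8}s_{k+1}.\tag{13}$$
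The bound on $G_k$ is immediate.

Suppose that $(n\eta)^{-1/2}>q^{3/4}$. The regression in (10) then has $s\ge q^{3/4}/2$ and $h\le2q^{-3/2}/n$. Its regression function differs from the constant $\gamma\bar V_k$ by at most $q^2+q^{7/8}\le c_0s$ in norm. Lemma 5 gives
$$\|\varepsilon\|\ge cq^{3/4}-q^2-q^{7/8}>\sqrt2\,q^{7/8},$$
which contradicts (13). Hence $(n\eta)^{-1/2}\le q^{3/4}$.

By definition, $s_{k+1}\ge\min\{1,\,p^{-1/4}(n\eta)^{-1/2}\}$. For $p\le q^3$, we conclude that $(n\eta)^{-1/2}\le q^{3/4}s_{k+1}$. Now (11) gives $\|D_{k+1}\|\le Cq^{3/4}s_{k+1}\le\sqrt q\,s_{k+1}$.

*Step 2: The first iteration.* Here $G_0=0$. Apply (9) to a candidate of order $m_+$ with bandwidth in $[\tau/2,\tau]$. Then (2) gives $\mathcal E_0\le C\tau^{2m_+}$.

If the selected $\eta$ exceeds $\tau$, then (11) gives $q^2\eta^{2m_+}\le C\tau^{2m_+}$. In either case $\eta\le C\tau/q$, which proves the first bound in (12) for $k=1$. That bound implies $s_1\ge qp^{-1/4}(n\tau)^{-1/2}$. For small $p$, (13) therefore holds at $k=0$, and Step 1 completes the base case.

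*Step 3: The noise enters the next target.* Assume (12) at $k$. Put
$$\alpha_k=2\Delta+\gamma\bar V_{k-1},\qquad f=Q_k(\cdot,0),\qquad U=\max\{f,\ r(\cdot,1)+\gamma\bar V_{k-1}\}.$$
Then $|V_k-U|\le|D_k|$. The second function in the maximum is at most $\alpha_k-\Delta$ and is $2\pi\Delta$-Lipschitz. Consequently $|U-\alpha_k|\le|f-\alpha_k|$, and
$$\begin{aligned}|U(x+t)-U(x)|&\le|f(x+t)-f(x)|+2\pi\Delta|t|\,\mathbf 1\{f(x)<\alpha_k-\Delta\}\\&\le|f(x+t)-f(x)|+2\pi|t|\,|f(x)-\alpha_k|.\end{aligned}$$

By (12), Lemmas 4 and 5 apply to $f$, with constant level $\alpha_k$. Lemma 4 gives $\|U-\alpha_k\|\le Cs_k$ and $\omega(U,q^2\ell_k)\le Cqs_k$. On the set supplied by Lemma 5, we have $U(x)\ge\alpha_k+cs_k$ and $U(x+t)\le\alpha_k$. Since $\|D_k\|\le\sqrt q\,s_k$, there is a constant $C'$ such that
$$\|V_k-\alpha_k\|\le Cs_k,\qquad\omega(V_k,q^2\ell_k)\le C\sqrt q\,s_k,\qquad\omega(V_k,C'\ell_k)\ge cs_k.\tag{14}$$
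By (8),
$$\|G_k\|\le Cqs_k,\qquad\omega(G_k,q^2\ell_k/b)\le Cq^{3/2}s_k,\qquad\omega(G_k,C'\ell_k/b)\ge cqs_k.\tag{15}$$

*Step 4: The rule must fit this noise.* Choose a candidate of order $m_+$ with bandwidth
$$\eta^\circ\in\Big[\frac{q^2\ell_k}{4b},\ \frac{q^2\ell_k}{2b}\Big].$$
This interval lies in $[1/n,\tau]$, by $\ell_k\ge1/(pn)$, (12), and $q^6/2\le pb\le q^6$. So the candidate exists, and
$$\max\{(\eta^\circ)^{2m_+},\ \delta_n\}\le(n\eta^\circ)^{-1/2}\le2s_k\sqrt{pb}/q\le2q^2s_k.$$
From (9), (15) and (2),
$$\mathcal E_k\le Cq^{3/2}s_k.\tag{16}$$

Suppose that the selected bandwidth satisfies $\eta\ge\ell_k/(q^2b)$. Let $t=C'\ell_k/b$, so that $t\le t/\eta\le C'q^2$. The regression in (10) has $\ell\ge\eta$ and $\sigma\le Cq^2s_k$. Lemma 4(b) and (15) give
$$\omega(F-\psi_h,t)\le Cq^2s_k.$$
Since $\psi-\psi_h$ is a multiple of $\cos2\pi x$, (11) gives
$$\omega(\psi-\psi_h,t)\le2\pi t\|\psi-\psi_h\|\le Cq^3s_k.$$
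Therefore, by (10) and (15),
$$2\sqrt2\,\mathcal E_k\ge\omega(\varepsilon,t)\ge cqs_k-Cq^2s_k.$$
For small $q$, this contradicts (16). Hence $\eta<\ell_k/(q^2b)$.

Take $C_1\ge2q^{-8}$, and take $p$ small enough that $\beta<1$. We have shown that
$$\ell_{k+1}\le\max\{\beta\ell_k,\ 1/(pn)\}\le\ell_k.\tag{17}$$
In particular $s_{k+1}\ge s_k$. So (15), (16) and $\delta_n\le2q^2s_k$ imply (13), and Step 1 completes the induction.

*Step 5: The policy loss.* Since $\ell_1\le1$, (17) gives $\ell_K=1/(pn)$ and $s_K=1$ for $K_0\le K\le n$. By Lemma 5, there is a constant $c'>0$ such that $Q_K(\cdot,0)\le\alpha_K-c'$ on a set of measure at least $\kappa$. On the other hand,
$$Q_K(\cdot,1)\ge\alpha_K-3q^2-|D_K|,\qquad\|D_K\|^2\le q.$$
For small $q$, Chebyshev's inequality shows that action $1$ is the unique greedy action on a set of measure at least $\kappa/2$. On that set $V^*-V^{\pi_K}\ge\Delta$. Thus
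$$\int(V^*-V^{\pi_K})\ge q^2\kappa/2,$$
which proves (b).

*Step 6: The value error.* We have $\alpha_1=(1-\gamma)V^*$, and (14) gives $|\alpha_{k+1}-2\Delta-\gamma\alpha_k|\le Cs_k$. Since $s_k$ is nondecreasing, $|\alpha_K-(1-\gamma^K)V^*|\le Cs_K$. The first and third bounds of (14), together with the fact that $V^*$ is constant, now yield
$$\|V_K-V^*\|\ge\max\{2q^2\gamma^K-Cs_K,\ cs_K\}\ge c\,(q^2\gamma^K+s_K).$$
For $K\ge K_0$, we have $s_K=1$. For $1\le K<K_0$, we have $\gamma^K\ge\gamma^2n^{-\log(1/\gamma)/\log(1/\beta)}$. For $K=0$, the error is $2q^2L$. Since $q$ depends only on $\gamma,\mathcal M,A$, this proves (c). ∎

## VII. DISCUSSION

Our results do not contradict the error-propagation theorem of [1] or its bound for a fixed coefficient. They show that a regression oracle inequality cannot be combined with error propagation to justify per-iteration tuning. The best error available in one iteration depends on the earlier choices, and accurate earlier choices can make it large.

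For $m\ge2$, the maximum and the truncation can create kinks, so $TQ_k$ need not belong to $\mathcal H^m$. This is not the cause of the failure, as the case $\mathcal M=\{1\}$ shows. There $T$ maps the function space into itself, with
$$\mathrm{Pen}_1(TQ)^{1/2}\le\mathrm{Pen}_1(r)^{1/2}+\sqrt2\,\gamma qb\,\mathrm{Pen}_1(Q)^{1/2}.$$
Truncation is never active in this case, because clipping a function to the range of the responses increases neither term of (1). Theorem 1 still applies.

The construction uses a shared coefficient, fresh samples, and a small $p$, and its constants are not optimized. It does not settle what happens with uniformly sampled actions, a separate coefficient for each action, or reused samples. The early-stopping results concern the value error only: in our MDP the actions do not affect the transitions, so an early iterate can give a good policy while its values are still inaccurate. The methods of [8]–[12] do not tune each regression separately, and the lower bound does not apply to them.
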